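# THE APPROXIMABILITY OF SPARSE KRONECKER COVARIANCE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well the $\ell_1$-penalized Gaussian likelihood can be optimized in polynomial time over Kronecker products of a $p\times p$ and a $q\times q$ precision matrix. For variances at most one and penalty level $\lambda\le1$, let $\rho=\min\{1/\lambda,\sqrt{pq}\}$. We give a polynomial-time algorithm that comes within $pq\log(2\rho)$ of the global minimum on every input. We prove that coming within $(1-\epsilon)pq\log\rho$ is NP-hard, for every $\epsilon>0$ and every polynomial scaling of $p$, $q$ and $1/\lambda$. The lower bound extends to the other $\ell_1$ penalties in use and, under randomized reductions, to Gaussian samples. At the usual penalty level for $n$ samples, the threshold is $\frac12pq\log\min\{n,pq\}$. The penalized flip-flop algorithm can have unbounded error even in fixed dimension. However, when the true covariance is a Kronecker product, polynomially many explicit restarts bring it near the global minimum, with no sparsity or conditioning assumption.

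***Index Terms***— penalized maximum likelihood, Kronecker product, graphical lasso, geodesic convexity, hardness of approximation

## 1. INTRODUCTION

Data indexed by two variables, such as sensor and time or gene and tissue, are often fitted with a separable covariance

$$\Sigma=A\otimes B,\tag{1}$$

where $A$ is $p\times p$ and $B$ is $q\times q$. To obtain sparse precision factors $X=A^{-1}$ and $Y=B^{-1}$ from a sample covariance $S$, Tsiligkaridis and Hero [1] proposed minimizing

$$J(X,Y)=\operatorname{tr}((X\otimes Y)S)-q\log\det X-p\log\det Y+\lambda|X|_1|Y|_1.\tag{2}$$

Their penalized flip-flop (FFP) algorithm minimizes $J$ alternately over $Y$ and $X$. Their convergence statement is local, and they expressed the belief that nothing stronger can be proved. Their consistency theorem assumes that the global minimum is reached.

Objectives with a separate penalty on each factor appear in [2, 3, 4, 5]. A substantial theory now gives error rates for penalized estimators and for a few alternating steps, under a correctly specified model with spectral assumptions [3, 5, 6, 7, 8]. It does not say how well the objective can be minimized on a given data set.

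Each of the two structures is tractable alone. Without (1), the problem is the convex graphical lasso (Glasso) [9]. Without the penalty, it is geodesically convex [10] and is an instance of operator scaling [11], which has led to nearly optimal statistical guarantees [12, 13]. The Glasso penalty is not geodesically convex [14], so these methods do not apply to (2). Hardness results are known for approximation by sums of positive semidefinite Kronecker products [15] and for nonconvex sparsity penalties [16]. For (2), we know of no earlier hardness result or worst-case approximation guarantee.

The first contribution of this paper is a polynomial-time algorithm with a global guarantee on every input. The second and main contribution is a matching NP-hardness theorem, which identifies the best achievable error including its leading constant. Thus the belief in [1] is correct for exact optimization, unless P = NP, and we find what can be guaranteed instead. The third contribution is to identify two cases in which the hardness disappears: a slowly decaying penalty, and samples from a correctly specified model.

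## 2. NOTATION

We write $S_+^p$ and $S_{++}^p$ for the positive semidefinite and positive definite $p\times p$ matrices, and $\langle M,M'\rangle=\operatorname{tr}(M^TM')$. The entrywise norms are $|M|_1$ and $|M|_\infty$, and $|M|_{\rm off}=\sum_{i\ne j}|M_{ij}|$. The spectral, Frobenius and Schatten-4 norms are $\|M\|_2$, $\|M\|_F$ and $\|M\|_4$. For $X\in S_{++}^p$, put $\delta(X)=(\det X)^{1/p}$. Standard basis vectors are $\mathbf e_i$.

The $q\times q$ blocks of $S\in S_+^{pq}$ are $S(i,j)$. Let $T(X)=\sum_{i,j}X_{ij}S(i,j)$ and $\bar T(Y)_{ij}=\langle S(i,j),Y\rangle$, so that

$$\langle S,X\otimes Y\rangle=\langle T(X),Y\rangle=\langle\bar T(Y),X\rangle.$$

Throughout, $p,q\ge2$. Inputs are rational, and running time is measured in terms of their bit length.

## 3. PENALIZED LIKELIHOOD FRAMEWORK

Let $J^*$ be the minimum of (2) over $S_{++}^p\times S_{++}^q$. We measure the error of a pair by

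$$\operatorname{gap}(X,Y)=\frac{J(X,Y)-J^*}{pq}.$$

This is twice the loss in penalized log-likelihood per observed scalar. Dividing $S$ and $\lambda$ by a common constant is only a change of units, so we assume

$$|S|_\infty\le1,\qquad 0<\lambda\le1,\qquad\text{and put}\quad\rho=\min\{1/\lambda,\sqrt{pq}\}.\tag{3}$$

We work with the function

$$\Phi(X,Y)=\frac{\langle S,X\otimes Y\rangle+\lambda|X|_1|Y|_1}{pq\,\delta(X)\delta(Y)},\tag{4}$$

which is unchanged when either argument is multiplied by a positive scalar.

**Lemma 1.** *The function $\Phi$ attains a minimum $\Phi^*\ge\lambda$, and*

$$\min_{c>0}J(cX,Y)=pq\,(1+\log\Phi(X,Y)).$$

*Hence $\operatorname{gap}(X,Y)\ge\log(\Phi(X,Y)/\Phi^*)$, with equality when $X$ is scaled so that the numerator of (4) equals $pq$.*

*Proof.* If $\nu$ is that numerator, then $J(cX,Y)=c\nu-pq\log(c\,\delta(X)\delta(Y))$, which is smallest at $c=pq/\nu$. The lower bound follows from $|X|_1\ge\operatorname{tr}X\ge p\,\delta(X)$. On pairs with unit determinants, the sublevel sets of $\Phi$ have bounded traces and are therefore compact. □

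A *polynomial regime* is a sequence $(p_\ell,q_\ell,\lambda_\ell)$, computable in time polynomial in $\ell$, such that for some $c>0$ and all large $\ell$,

$$\ell^c\le p_\ell,q_\ell\le\ell^{1/c},\qquad 0<\lambda_\ell\le\ell^{-c}.$$

For example, $q\asymp p^b$ and $\lambda\asymp(pq)^{-a}$ are allowed for any rational $a,b>0$.

**Theorem 1.**

1. *A deterministic polynomial-time algorithm returns, on every input satisfying (3), a pair with $\operatorname{gap}\le\log(2\rho)$.*
2. *Fix $\epsilon>0$ and any polynomial regime. Unless P = NP, no polynomial-time algorithm returns a pair with $\operatorname{gap}\le(1-\epsilon)\log\rho$ on all positive definite inputs in that regime.*

For $\lambda=(pq)^{-a}$, the best achievable gap is therefore $\min\{a,\frac12\}\log(pq)$ to leading order. Part 1 is proved in Sections 4 and 5, and part 2 in Section 6.

## 4. GEODESICALLY CONVEX FORMULATION

For $X\in S_{++}^p$ and a positive diagonal matrix $D$, define

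$$\omega(X,D)=\operatorname{tr}(D)\,\|D^{-1/2}XD^{-1/2}\|_F.$$

This does not depend on the scale of $D$.

**Lemma 2.** $|X|_1\le\inf_D\omega(X,D)\le\sqrt p\,|X|_1$.

*Proof.* Put $M=D^{-1/2}XD^{-1/2}$. By Cauchy–Schwarz,

$$|X|_1=\sum_{i,j}\sqrt{D_{ii}D_{jj}}\,|M_{ij}|\le\operatorname{tr}(D)\|M\|_F.$$

For the upper bound take $D_{ii}=\sum_j|X_{ij}|$, so that $\operatorname{tr}D=|X|_1$. Then $D-X$ is diagonally dominant with nonnegative diagonal. Hence $0\prec M\preceq I$ and $\|M\|_F\le\sqrt p$. □

Let $\mathcal M$ be the set of quadruples $(X,Y,D,E)$ of positive definite matrices of determinant one. Here $X,D$ are $p\times p$, the matrices $Y,E$ are $q\times q$, and $D,E$ are diagonal.

We give $\mathcal M$ the usual affine-invariant metric [17]. A geodesic moves each component $Z$ along $Z^{1/2}\exp(tV_Z)Z^{1/2}$, where $V_Z$ is symmetric and traceless, and is diagonal for $Z=D,E$. Its squared speed is $\sum_Z\|V_Z\|_F^2$. On $\mathcal M$ define

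$$f=\log(a+b),\qquad a=\langle S,X\otimes Y\rangle,\qquad b=\lambda\,\omega(X,D)\,\omega(Y,E).$$

Lemma 2 gives

$$pq\,\Phi(X,Y)\le \exp f(X,Y,D,E),\qquad\inf_{\mathcal M}\exp f\le(pq)^{3/2}\Phi^*.\tag{5}$$

**Lemma 3.** *Along every unit-speed geodesic of $\mathcal M$, we have $|f'|\le6$ and $0\le f''\le34$.*

*Proof.* Every $V_Z$ has spectral norm at most one. Since $S\succeq0$, diagonalizing $V_X$ and $V_Y$ writes $a(t)$ as a nonnegative combination of exponentials $\exp(\theta t)$ with $|\theta|\le2$. If $S\neq0$, it follows that $|(\log a)'|\le2$ and $0\le(\log a)''\le4$. In the same way, $\log\operatorname{tr}D$ and $\log\operatorname{tr}E$ have first derivatives in $[-1,1]$ and second derivatives in $[0,1]$.

Next let $u(t)=\|D_t^{-1/2}X_tD_t^{-1/2}\|_F^2$. Then $u(t)=\operatorname{tr}((K_t^TK_t)^2)=\|K_t\|_4^4$, where

$$K_t=\exp(-tV_D/2)\,D^{-1/2}X^{1/2}\exp(tV_X/2).$$

The matrix $K_{t-s}^TK_{t+s}$ is similar to $K_t^TK_t$. By Hölder's inequality,

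$$u(t)=\operatorname{tr}((K_{t-s}^TK_{t+s})^2)\le\|K_{t-s}\|_4^2\|K_{t+s}\|_4^2=\sqrt{u(t-s)u(t+s)}.$$

Thus $\log u$ is convex. Both $\|K_t'\|_4$ and $\|K_t''\|_4$ are at most $\|K_t\|_4$, so Hölder's inequality also gives $|u'|\le4u$ and $|u''|\le16u$. Hence $\frac12\log u$ has first derivative in $[-2,2]$ and second derivative in $[0,8]$.

The same holds for $(Y,E)$. Summing, $|(\log b)'|\le6$ and $0\le(\log b)''\le18$, which settles the case $S=0$. Otherwise put $w=b/(a+b)$. Then $f'=(1-w)(\log a)'+w(\log b)'$ and

$$f''=(1-w)(\log a)''+w(\log b)''+w(1-w)\big((\log a)'-(\log b)'\big)^2\in[0,18+16].\qquad\square$$

## 5. ALGORITHM

We apply Riemannian gradient descent to $f$. The descent analysis is the standard one; see, e.g., [18]. With $w=b/(a+b)$ and $W=X^{1/2}D^{-1}X^{1/2}$, the gradient $G$ has components

$$G_X=\frac{X^{1/2}\bar T(Y)X^{1/2}}{a+b}+\frac{wW^2}{\operatorname{tr}W^2}-\frac Ip,\qquad G_D=w\left(\frac D{\operatorname{tr}D}-\frac{\operatorname{diag}((D^{-1}X)^2)}{\operatorname{tr}W^2}\right),$$

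with symmetric formulas for $G_Y$ and $G_E$. Its norm is given by $\|G\|^2=\sum_Z\|G_Z\|_F^2$.

---

**Algorithm 1** Geodesic majorant descent

1. **Input:** $S,p,q,\lambda$ satisfying (3).
2. Set $\Lambda=2(pq)^{3/2}/\lambda$ and $\Delta=8(p+q)\log\Lambda$.
3. Initialize $X,Y,D,E$ to identity matrices.
4. **While** $\|G\|>1/(2\Delta)$, simultaneously replace each $Z\in\{X,Y,D,E\}$ by $Z^{1/2}\exp(-G_Z/34)Z^{1/2}$.
5. If $\Phi(I,I)<\Phi(X,Y)$, replace $(X,Y)$ by $(I,I)$.
6. **Output:** $(X,Y)$, scaled as in Lemma 1.

---

Any number of FFP sweeps may be appended, since they cannot increase $J$.

### 5.1. Computational Complexity and Global Guarantee

*Proof of Theorem 1, part 1.* The initial value satisfies $\exp f\le pq+\lambda(pq)^{3/2}\le\lambda\Lambda$. On $\mathcal M$ we have $\omega(X,D)\ge\max\{\operatorname{tr}X,\operatorname{tr}D\}\ge1$, by Lemma 2 and because $D^{-1/2}XD^{-1/2}$ has determinant one. So $f\ge\log\lambda$ everywhere, and all four traces are at most $\Lambda$ on the initial sublevel set.

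A $k\times k$ positive definite matrix $Z$ with determinant one and trace at most $\Lambda$ satisfies $\|\log Z\|_F\le2k\log\Lambda$. The sublevel set is therefore compact and has diameter at most $\Delta$.

By Lemma 3, each step lowers $f$ by at least $\|G\|^2/68\ge1/(272\Delta^2)$. The loop ends within $272\Delta^2\log\Lambda$ steps. At that point convexity gives $f-\min f\le\|G\|\Delta\le\frac12$. By (5), $\Phi(X,Y)\le2\sqrt{pq}\,\Phi^*$. Also $\Phi(I,I)\le1+\lambda\le2\Phi^*/\lambda$. The better of these two pairs has gap at most $\log(2\rho)$.

For the bit complexity, represent each component by a rational matrix up to scale. Compute each step to within distance $10^{-4}\Delta^{-2}$. Since $f$ is 6-Lipschitz, at least half of the guaranteed decrease remains. All normalized iterates have eigenvalues in $[\exp(-\Delta),\exp\Delta]$, so polynomially many bits suffice. The slack between $\frac12$ and $\log2$ absorbs the error in the stopping test. □

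### 5.2. Comparison with the Penalized Flip-Flop

FFP has no guarantee that depends only on the dimensions, even when $S$ is exactly a Kronecker product.

**Proposition 1.** *Let $p=4$, $q=3$ and $S=A\otimes B$, where $A=(1-\lambda)\mathbf 1\mathbf 1^T+\lambda I$ and $B=\operatorname{diag}(1,\lambda/3,\lambda/3)$. Started at $X=I$, FFP stops at a pair with gap at least $\frac1{12}\log(1/\lambda)-\log4$. Algorithm 1 has gap less than $2$ for every $\lambda\in(0,1]$.*

*Proof.* The first update gives $Y=(B+\lambda I)^{-1}$. Put $\alpha=\langle B,Y\rangle=\frac1{1+\lambda}+\frac12$ and $\beta=\lambda|Y|_1=3-\alpha$. The next update minimizes $\alpha\langle A,X\rangle+\beta|X|_1-3\log\det X$. Since $\alpha+\beta=3$ and $\alpha<\beta$, the subgradient condition holds at $X=I$. So $(I,Y)$ is a fixed point, and $\Phi(I,Y)=\delta(B+\lambda I)\ge\lambda^{2/3}$.

The matrix $X'=\lambda A^{-1}$ has eigenvalues $1,1,1$ and $\lambda/(4-3\lambda)$. Hence $|X'|_1\le4\|X'\|_F\le8$, and

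$$\Phi^*\le\Phi(X',I)\le\frac{4\lambda\cdot\frac53+24\lambda}{12(\lambda/4)^{1/4}}\le4\lambda^{3/4}.$$

Finally, $\log(2\sqrt{12})<2$. □

## 6. HARDNESS OF APPROXIMATION

A set of vertices in a hypergraph is *independent* if it contains no edge. We use the following theorem of Dinur, Guruswami, Khot and Regev [19, Section 4], in its unweighted form.

**Fact.** *For every $\eta>0$ there is a $k$ for which it is NP-hard to distinguish between two kinds of $k$-uniform hypergraph on $N$ vertices:*

- *YES: some independent set has at least $(1-\eta)N$ vertices.*
- *NO: every set of at least $\eta N$ vertices contains an edge.*

The reduction attaches a quadratic form to each vertex. A sparse matrix of almost full rank can annihilate the forms of any independent set. A matrix of substantial size that nearly annihilates the forms of an edge must have large $\ell_1$ norm. The Kronecker product lets each factor select the forms that the other factor must annihilate.

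### 6.1. Sparse Equations with Dense Solutions

We first construct a sparse matrix whose kernel supports only matrices of large $\ell_1$ norm. Related subspaces arise as Euclidean sections of $\ell_1$ [20]. The use of tensor powers follows Indyk and Szarek [21], and the base matrix consists of Gold-type sequences [22].

**Lemma 4.** *Let $t\ge2$ be an integer and $R\ge\max\{4,t\}$ a power of $4$. Put $d=R^t$, $L=d^t$ and $h=tL/R$. In time polynomial in $L$, one can construct a rational $h\times L$ matrix $H$ and a symmetric $L\times L$ matrix $U$ such that:*

1. *$|H|_\infty\le1$, and each row and column of $H$ has at most $d$ nonzero entries.*
2. *$U$ has zero diagonal and $|U|_\infty\le d/\sqrt L$.*
3. *$I\preceq dH^TH+U$.*

*Proof.* Let $r=d/R\ge R$, and let $\chi(x)=(-1)^{\operatorname{Tr}x}$ be the canonical additive character of the field $\mathbb F_r$. Choose $\mathcal A\subseteq\mathbb F_r$ of size $R$. Define the $r\times d$ matrix

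$$F_{x,(\alpha,\beta)}=r^{-1/2}\chi(\alpha x^3+\beta x),\qquad\alpha\in\mathcal A,\quad x,\beta\in\mathbb F_r.$$

Its entries are rational because $r$ is a power of $4$. For each $\alpha$, the corresponding columns form an orthonormal basis. Thus $FF^T=RI$, and $\Gamma=F^TF$ has unit diagonal and eigenvalues in $\{0,R\}$.

For any $\alpha\neq0$, the identity $\chi(y)=\chi(y^2)$ gives

$$\Big(\sum_x\chi(\alpha x^3+\beta x)\Big)^2=\sum_z\chi(\alpha z^3+\beta z)\sum_x\chi\big(x^2(\alpha z+\alpha^2z^4)\big)\le4r.$$

Indeed, the inner sum vanishes unless $z$ is one of the at most four roots of $\alpha z+\alpha^2z^4$. Therefore $|I-\Gamma|_\infty\le2/\sqrt r$.

Form $H$ by stacking the $t$ matrices $I_d^{\otimes(s-1)}\otimes F\otimes I_d^{\otimes(t-s)}$, for $1\le s\le t$. Each row has $d$ nonzero entries, and each column has $t\cdot r\le d$. Put $U=(I-\Gamma)^{\otimes t}$. It has zero diagonal, and

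$$|U|_\infty\le(2/\sqrt r)^t=(2\sqrt R)^t/\sqrt L\le d/\sqrt L.$$

In a tensor product of eigenbases of $\Gamma$, the matrix $dH^TH+U$ is diagonal. Its entries are $d\sum_sg_s+\prod_s(1-g_s)$, where each $g_s\in\{0,R\}$. Such an entry equals one if all $g_s$ vanish. Otherwise it is at least $dR-R^t\ge1$. □

### 6.2. Encoding a Hypergraph

**Lemma 5.** *Fix $k\ge2$ and $0<\eta\le1/8$. There is an integer $C$ with the following property. Given a $k$-uniform hypergraph on $N$ vertices with at least one edge, and any integer $M\ge N^C$, one can construct in time polynomial in $M$ rational $M\times M$ matrices $0\preceq Q_1,\dots,Q_N\preceq I$ such that:*

1. *For each independent set $\mathcal I$, there is $P\in S_+^M$ with $Q_iP=0$ for all $i\in\mathcal I$. It satisfies $|P|_1\le M^{1+\eta}$, has at most $M^\eta$ nonzero entries per row, and has at least $(1-\eta)M$ eigenvalues that are at least one.*
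2. *If $X\in S_+^M$ has at least $2\eta M$ diagonal entries that are at least one, then for every edge $e$,*

$$\sum_{i\in e}\langle Q_i,X\rangle\ge M^{1-\eta}\qquad\text{or}\qquad|X|_{\rm off}\ge M^{3/2-\eta}.\tag{6}$$

*Proof.* Let $m\le N^k$ be the number of edges. Put $t=\lceil7/\eta\rceil$, and let $R$ be the least power of $4$ with $R^{t^2}\ge M$. In the notation of Lemma 4, $M\le L\le4^{t^2}M$ and $d\le4^tM^{1/t}$. For $C$ sufficiently large,

$$R\ge4^{t^2}tkm/\eta\qquad\text{and}\qquad d^6\le M^\eta.$$

In particular, $m(k-1)h\le\eta M$ and $d\ge\max\{4m,k,2/\eta\}$.

Put $M_0=M-m(k-1)h\ge(1-\eta)M$. Keep only the first $M_0$ columns of $H$ and the corresponding principal submatrix of $U$. All three conclusions of Lemma 4 persist, and the first implies $\|H\|_2\le d$.

Split a vector $z\in\mathbb R^M$ into a part $x\in\mathbb R^{M_0}$ and parts $u_{e,i}\in\mathbb R^h$, one for each edge $e$ and each vertex $i\in e$ except its largest. For the largest vertex, define $u_{e,i}$ as the linear function of $z$ for which

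$$\sum_{i\in e}u_{e,i}=Hx.\tag{7}$$

This is additive secret sharing of $Hx$ among the vertices of each edge. Define $Q_i$ by

$$z^TQ_iz=d^{-3}\sum_{e\ni i}\|u_{e,i}\|^2.$$

Since $\|u_{e,i}\|\le(d+k)\|z\|\le2d\|z\|$ and $4m\le d$, we have $Q_i\preceq I$.

*Part 1.* In each edge $e$ choose a vertex $i(e)\notin\mathcal I$. Given $x$, set $u_{e,i(e)}=Hx$ and set all other shares to zero. This satisfies (7), so it defines a linear map $z=Vx$. We have $Q_iV=0$ for $i\in\mathcal I$.

The matrix $V$ consists of an identity block, at most $m$ copies of $H$, and zero blocks. Thus $V^TV\succeq I$ and $|V|_\infty\le1$. Each row has at most $d$ nonzero entries, and each column has at most $1+md\le d^2$. Consequently $P=VV^T$ has $M_0$ eigenvalues that are at least one, has at most $d^3$ nonzero entries per row, and satisfies $|P|_1\le Md^4$.

*Part 2.* By Lemma 4, (7) and Cauchy–Schwarz,

$$\|x\|^2\le dk\sum_{i\in e}\|u_{e,i}\|^2+x^TUx\le d^5\sum_{i\in e}z^TQ_iz+x^TUx.$$

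Write $X$ as a sum of matrices $zz^T$ and add these inequalities. The left side becomes the sum of the first $M_0$ diagonal entries of $X$, which is at least $\eta M$. Since $U$ has zero diagonal,

$$\eta M\le d^5\sum_{i\in e}\langle Q_i,X\rangle+dM^{-1/2}|X|_{\rm off}.$$

If both alternatives in (6) failed, the right side would be less than $2d^5M^{1-\eta}\le2M/d\le\eta M$, a contradiction. □

### 6.3. The Reduction

Let $\Phi_{\rm off}\le\Phi$ be the function obtained from (4) by replacing $|X|_1|Y|_1$ with $|X|_{\rm off}|Y|_{\rm off}$.

**Lemma 6.** *Fix $0<\eta\le1/8$, and let $k$ be as in the Fact. There is a constant $C'$ with the following property. Given a $k$-uniform hypergraph on $N$ vertices with at least one edge, integers $p,q\ge N^{C'}$ and a rational $\lambda\in(0,1]$, one can construct in polynomial time a rational $S$ with $\frac\lambda3I\preceq S\preceq\lambda\rho I\preceq I$ such that:*

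1. *In the YES case, $\Phi(X,Y)\le8\lambda(pq)^{4\eta}$ for some $X$ and $Y$ having at most $1+p^\eta$ and $1+q^\eta$ nonzero entries per row, respectively.*
2. *In the NO case, $\Phi_{\rm off}(X,Y)\ge\frac13\lambda\rho\,(pq)^{-8\eta}$ for all $X,Y\succ0$.*

*Proof.* Take $C'\ge C+1$ large enough that $(pq)^\eta\ge12N^3/\eta$. Split the $p$ coordinates into $N$ blocks of nearly equal sizes $p_j\in[p/(2N),2p/N]$, indexed by the vertices. Let $\Pi_j$ be the coordinate projection onto block $j$. Apply Lemma 5 inside block $j$, and pad the resulting matrices with zeros to obtain $Q_1^j,\dots,Q_N^j\in S_+^p$.

Do the same with the $q$ coordinates. This gives sizes $q_i$, projections $\tilde\Pi_i$, and matrices $\tilde Q_1^i,\dots,\tilde Q_N^i$ supported on block $i$. With $\sigma=\lfloor\rho\rfloor\ge\rho/2$, define

$$S=\frac\lambda3\Big[I+\sigma\sum_{i,j=1}^N\big(Q_i^j\otimes\tilde\Pi_i+\Pi_j\otimes\tilde Q_j^i\big)\Big].\tag{8}$$

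The $(i,j)$ summand lies between $0$ and $2\,\Pi_j\otimes\tilde\Pi_i$. This gives the stated bounds on $S$.

*YES case.* Let $\mathcal I$ be independent with $|\mathcal I|\ge(1-\eta)N$. Let $P_j$ and $\tilde P_i$ be the matrices supplied for the blocks by part 1 of Lemma 5. Put $w_j=1$ for $j\in\mathcal I$ and $w_j=1/\sigma$ otherwise, and take

$$X=\bigoplus_jw_j(P_j+I/\sigma),\qquad Y=\bigoplus_iw_i(\tilde P_i+I/\sigma).$$

These have the stated sparsity. Also $\operatorname{tr}X\le|X|_1\le2p^{1+\eta}$, and likewise for $Y$. For all $i,j$,

$$\langle Q_i^j,X\rangle\langle\tilde\Pi_i,Y\rangle\le4(p_jq_i)^{1+\eta}/\sigma.$$

If $i\in\mathcal I$, this holds because $Q_i^j$ annihilates $P_j$. If $i\notin\mathcal I$, it holds because $w_i=1/\sigma$. The other term of (8) obeys the same bound. So the numerator of (4) is at most

$$\Big(\frac{4+8}3+4\Big)\lambda(pq)^{1+\eta}=8\lambda(pq)^{1+\eta}.$$

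The blocks outside $\mathcal I$ contain at most $2\eta p$ coordinates, and $\det(P_j+I/\sigma)\ge\sigma^{-\eta p_j}$. Thus $\delta(X)\ge\sigma^{-3\eta}$, and likewise for $Y$. Since $\sigma^2\le pq$, part 1 follows.

*NO case.* Let $X,Y\succ0$ be arbitrary. Scale $X$ so that its $\lceil4\eta p\rceil$-th largest diagonal entry equals one, and scale $Y$ in the corresponding way. Let $\nu$ be the numerator of $\Phi_{\rm off}(X,Y)$.

Call a block of $X$ or $Y$ *heavy* if at least a fraction $2\eta$ of its diagonal entries are at least one. The non-heavy blocks of $X$ contain at most $2\eta p$ such entries, so the heavy blocks contain at least $2\eta p$. There are therefore at least $\eta N$ heavy blocks of $X$, and their indices contain an edge $e$. Similarly, the indices of the heavy blocks of $Y$ contain an edge $\tilde e$.

Apply (6) to a heavy block $j$ of $X$ and the edge $\tilde e$. Every $i\in\tilde e$ satisfies $\langle\tilde\Pi_i,Y\rangle\ge2\eta q_i\ge\eta q/N$. So the first alternative gives

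$$\nu\ge\frac{\lambda\sigma}3\,p_j^{1-\eta}\,\frac{\eta q}N\ge\frac{\eta\lambda\rho\,(pq)^{1-\eta}}{12N^2}.$$

Apply (6) also to a heavy block of $Y$ and the edge $e$. There the first alternative gives the same bound. If the second alternative holds both times, then

$$\nu\ge\lambda|X|_{\rm off}|Y|_{\rm off}\ge\lambda\Big(\frac{pq}{4N^2}\Big)^{3/2-\eta}\ge\frac{\lambda\rho\,(pq)^{1-\eta}}{8N^3}.$$

In every case, $\nu/\lambda\ge\rho\,(pq)^{1-2\eta}$.

It remains to bound the determinants. Fewer than $4\eta p$ diagonal entries of $X$ exceed one, and $\operatorname{tr}X\ge1$. Hadamard's inequality gives $\delta(X)\le(\operatorname{tr}X)^{4\eta}$, and likewise for $Y$. The identity term in (8) gives $\operatorname{tr}X\operatorname{tr}Y\le3\nu/\lambda$. Therefore

$$\Phi_{\rm off}(X,Y)\ge\frac{\lambda\,(\nu/\lambda)^{1-4\eta}}{3pq}\ge\frac\lambda3\,\rho^{1-4\eta}(pq)^{-6\eta}\ge\frac{\lambda\rho}3\,(pq)^{-8\eta}.\qquad\square$$

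*Proof of Theorem 1, part 2.* In a polynomial regime with constant $c$, we have $\rho\ge\ell^c\ge(pq)^{c^2/2}$. Choose $\eta\le1/8$ with $13\eta\le\epsilon c^2/2$, so that $\rho^\epsilon\ge(pq)^{13\eta}$.

Given a hypergraph, take $\ell$ to be a fixed power of $N$ for which $p_\ell,q_\ell\ge N^{C'}$. Run the supposed algorithm on (8). In the YES case, Lemmas 1 and 6 show that its output satisfies

$$\Phi\le8\lambda(pq)^{4\eta}\rho^{1-\epsilon}\le8\lambda\rho\,(pq)^{-9\eta}.$$

In the NO case every output satisfies $\Phi\ge\frac13\lambda\rho\,(pq)^{-8\eta}$. These bounds differ by the factor $(pq)^\eta/24$, which tends to infinity. Evaluating $\Phi$ at the output to constant relative accuracy therefore distinguishes the two cases. □

### 6.4. Other Penalties and Known Graphs

Let $J_+$ be (2) with its penalty replaced by $\lambda_X|X|_1+\lambda_Y|Y|_1$, as in [2, 5]. For each objective, define the gap relative to its own infimum.

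**Corollary 1.** *Put $\lambda=\lambda_X\lambda_Y/(pq)$. Theorem 1 holds for $J_+$, with $\log\rho+3$ in part 1. Part 2 also holds for both $J$ and $J_+$ when only off-diagonal entries are penalized.*

*Proof.* Put $v=\langle S,X\otimes Y\rangle/(pq)$ and $u=\lambda|X|_1|Y|_1/(pq)$. Then

$$\inf_{c>0}\frac{J_+(cX,Y/c)}{pq}=v+2\sqrt u-\log(\delta(X)\delta(Y)).$$

We always have $v+2\sqrt u\ge\log(1+v)+\log(1+u)\ge\log(v+u)$. When the pair is scaled so that $v+u=1$, we have $v+2\sqrt u\le2$. Hence

$$\log\Phi(X,Y)\le\inf_{c,c'>0}\frac{J_+(cX,c'Y)}{pq}\le\log\Phi(X,Y)+2.$$

This transfers both parts of Theorem 1. The same calculation, and the scaling identity in Lemma 1, hold for $\Phi_{\rm off}$ when $S\succ0$. Both conclusions of Lemma 6 hold for $\Phi_{\rm off}$ as well. □

One might expect the problem to become easy once the zero patterns are known. In fact, no guarantee like Theorem 1 is then possible. This is so even when one factor is a Markov chain and the other is unrestricted, although both block updates have closed forms.

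**Theorem 2.** *Let $\lambda=0$, restrict $X$ to be tridiagonal, and let $Y$ have any prescribed set of off-diagonal zeros, possibly empty. For every fixed integer $c\ge1$, it is NP-hard to approximate the minimum of $J$ within $(pq)^c$, even for $S\succ0$.*

*Proof.* We reduce from unweighted Max-Cut [23]. By doubling the edges and adding loops, each counted twice in the degree, we may assume that the multigraph is regular. Let it have $N$ vertices, $m$ edges and maximum cut $\kappa\ge1$.

Take $p=3m$ and $q=N$. Assign a consecutive triple of coordinates to each edge $e=(i,j)$, oriented arbitrarily. Let $\mathbf u_e,\mathbf v_e\in\mathbb R^p$ equal $(0,1,0)$ and $(1,1,1)$ on that triple, and zero elsewhere. For $0<\tau\le1/N$, put

$$S=\tau I+\sum_{e=(i,j)}\big(\mathbf u_e\mathbf u_e^T\otimes\mathbf e_i\mathbf e_i^T+\mathbf v_e\mathbf v_e^T\otimes\mathbf e_j\mathbf e_j^T\big).$$

The trace term depends only on the diagonal of $Y$ and the $3\times3$ diagonal blocks of $X$. By the Hadamard and Fischer inequalities, we may set all other entries to zero. Write $Y=\operatorname{diag}(y)$ with $\sum_iy_i=1$, and put $z_i=y_i+\tau$.

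In the block of $\bar T(Y)$ belonging to $e=(i,j)$, both consecutive $2\times2$ principal minors equal $z_iz_j+\tau y_j$. The middle diagonal entry is $y_i+y_j+\tau$. For a three-variable Gaussian Markov chain, the determinant of the maximum likelihood covariance is the product of those two minors divided by the middle entry [24, Chapter 5]. Hence

$$\min_X\Phi(X,Y)=\frac{(\prod_e\mu_e)^{1/(3m)}}{N\delta(Y)},\qquad\mu_e=\frac{(z_iz_j+\tau y_j)^2}{y_i+y_j+\tau}.$$

The ratio of $\mu_e$ to $z_i^2z_j^2/\max\{z_i,z_j\}$ lies in $[\frac12,4]$. With $\xi_i=\log z_i$, this says that

$$\log\mu_e=\tfrac32(\xi_i+\xi_j)-\tfrac12|\xi_i-\xi_j|+O(1).$$

By regularity,

$$\log\big(N\min_X\Phi\big)=\frac1N\sum_i\log\frac{z_i}{y_i}-\frac1{6m}\sum_{e=(i,j)}|\xi_i-\xi_j|+O(1).\tag{9}$$

The first sum is nonnegative. The second sum is convex in $\xi\in[\log\tau,\log2]^N$, so it is at most $\kappa\log(2/\tau)$.

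Conversely, set $y_i=\tau$ on one side of a maximum cut, and spread the remaining mass equally over the other side. Then $z_i/y_i\le2$ for all $i$, and $|\xi_i-\xi_j|\ge\log(1/(2N\tau))$ on cut edges. Together with (9), these bounds give

$$\frac{J^*}{pq}=-\frac\kappa{6m}\log(1/\tau)+O(\log N).$$

Take $\tau=2^{-(pq)^{c+2}}$, which has polynomial bit length. For large instances, an approximation of $J^*$ within $(pq)^c$ determines the integer $\kappa$. □

Theorem 2 uses exponentially ill-conditioned inputs. The inputs (8) used for Theorem 1 have condition number at most $3\rho$.

## 7. GAUSSIAN OBSERVATIONS

Now let $S=\hat S_n$ be the sample covariance of $n$ independent draws from $N(0,\Sigma)$. Bernstein's inequality [25] and a union bound show that, for $n\ge\log(pq)$ and an absolute constant $C_0$,

$$|\hat S_n-\Sigma|_\infty\le C_0|\Sigma|_\infty\sqrt{\log(pq)/n}\tag{10}$$

with probability at least $1-1/(pq)$. For statements about running time, the observations are recorded to a sufficiently large polynomial number of bits.

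### 7.1. Arbitrary Covariance

Sampling noise does not remove the hardness.

**Corollary 2.** *Fix $\epsilon>0$ and a polynomial regime. Let the sample sizes $n_\ell$ be polynomially bounded, computable in polynomial time, and satisfy $n_\ell\ge c'\rho^2$ for some $c'>0$. Unless NP $\subseteq$ BPP, no randomized polynomial-time estimator achieves $\operatorname{gap}\le(1-\epsilon)\log\rho$ with probability at least $3/4$ for every $0\prec\Sigma\preceq I/2$.*

*Proof.* Let $\Sigma$ be the matrix (8) divided by $\lceil\log(pq)\rceil$. The recorded observations can be simulated in randomized polynomial time, up to negligible total variation error. Since $|\Sigma|_\infty\le\lambda\rho/\log(pq)$, the right side of (10) is $o(\lambda)$. So with probability tending to one, $|\hat S_n-\Sigma|_\infty\le\lambda/2$, including rounding error. On this event, for all $X$ and $Y$,

$$|\langle\hat S_n-\Sigma,X\otimes Y\rangle|\le\tfrac12\lambda|X|_1|Y|_1.$$

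Thus the function $\Phi$ built from $\hat S_n$ is uniformly within a factor $O(\log(pq))$ of the one built from (8). The separation $(pq)^\eta/24$ in the proof of Theorem 1 absorbs this factor. □

The condition on $n$ holds for every $\lambda$ when $n\ge pq$. It also holds for the choices $\lambda\asymp n^{-1/2}$ and $\lambda\asymp\sqrt{\log(pq)/n}$ used in [1]. For these choices, the threshold for $J-J^*$ is $(\frac12+o(1))\,pq\log\min\{n,pq\}$.

### 7.2. Large Penalties and Separable Covariance

The hard instances have polynomially small $\lambda$ and a covariance that need not satisfy (1). We now show that both features matter. For any $q\times q$ matrix $T$, put

$$c_T(Y)=\max\{\langle T,Y\rangle,0\}+\lambda|Y|_1.$$

A *sweep from $T$* first minimizes $c_T(Y)-\log\det Y$, and then minimizes $J(X,Y)$ over $X$. For $T\succeq0$ these are two Glasso problems, as in FFP. In general both problems are convex, and the ellipsoid method solves them to any prescribed accuracy in polynomial time. We state the result for exact solutions.

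**Theorem 3.** *Let $0<\epsilon\le1/3$.*

1. *Let $S$ be any input satisfying (3), and put $s=\lceil2(\epsilon\lambda)^{-2}\log(3q^2)\rceil$. Perform a sweep from every average of $s$ signed blocks $\pm S(i,j)$, with repetitions allowed. The best of these at most $(2p^2)^s$ sweeps has gap at most $4\epsilon$.*
2. *Let $S=\hat S_n$, where $\Sigma=A\otimes B\succ0$ and $|\Sigma|_\infty\le1/2$. For a sufficiently large absolute constant $C_1$, suppose that*

$$n\ge C_1\epsilon^{-2}\min\{p+q,\ \lambda^{-2}\log(pq)\}.$$

*Perform a sweep from $(1-\epsilon)^jS(i,i)$ for each $1\le i\le p$ and $0\le j\le\lceil\epsilon^{-1}\log(1/(\epsilon\lambda))\rceil$. With probability at least $1-1/(pq)$, the best sweep has gap at most $12\epsilon$.*

*Proof.* Choose a global minimizer $(X^*,Y^*)$ with $|X^*|_1=1$, and put $T^*=T(X^*)$. Then $\Phi(X^*,Y)$ is proportional to $c_{T^*}(Y)/\delta(Y)$. By homogeneity, the first half of a sweep from $T$ minimizes $c_T(Y)/\delta(Y)$. The second half does at least as well as any multiple of $X^*$. Therefore

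$$\sup_{Y\succ0}\Big|\log\frac{c_T(Y)}{c_{T^*}(Y)}\Big|\le\alpha\quad\Longrightarrow\quad\text{the sweep from $T$ has gap at most }2\alpha.\tag{11}$$

Below, $1\pm\epsilon$ denotes a factor in $[1-\epsilon,1+\epsilon]$. Its logarithm has absolute value at most $2\epsilon$.

*Part 1.* We use the sampling argument of Lipton, Markakis and Mehta [26]. Draw $s$ independent index pairs with probabilities $|X^*_{ij}|$. Let $T$ be the average of the corresponding matrices $\operatorname{sign}(X^*_{ij})S(i,j)$, so that its mean is $T^*$. By Hoeffding's inequality,

$$\Pr(|T-T^*|_\infty>\epsilon\lambda)\le2q^2\exp(-s\epsilon^2\lambda^2/2)<1.$$

So some listed $T$ satisfies $|T-T^*|_\infty\le\epsilon\lambda$. For this $T$ we have $c_T=(1\pm\epsilon)c_{T^*}$, and (11) applies with $\alpha=2\epsilon$.

*Part 2.* We claim that, with the stated probability, all $X,Y\succeq0$ satisfy

$$\langle S,X\otimes Y\rangle+\lambda|X|_1|Y|_1=(1\pm\epsilon)\big(\langle A,X\rangle\langle B,Y\rangle+\lambda|X|_1|Y|_1\big).\tag{12}$$

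If $n\ge C_1(\epsilon\lambda)^{-2}\log(pq)$, this follows from (10).

If $n\ge C_1\epsilon^{-2}(p+q)$, put $W=\Sigma^{-1/2}S\Sigma^{-1/2}-I$. Consider $|(u\otimes v)^TW(u\otimes v)|$ for unit vectors $u,v$. Its supremum is at most four times its maximum over a product of $\frac14$-nets, by the quadratic form bound in [25, Section 4.4] applied once in each variable. That product can be chosen with at most $9^{p+q}$ points. At each point, the chi-square tail bound shows that the value exceeds $\epsilon/4$ with probability at most $2\exp(-n\epsilon^2/128)$. So the supremum is at most $\epsilon$ with the stated probability. Decomposing $A^{1/2}XA^{1/2}$ and $B^{1/2}YB^{1/2}$ into positive rank-one terms gives (12).

Assume (12). Taking $X$ and $Y$ to be rank-one coordinate projections shows that $|S|_\infty\le1$. Let $i$ maximize $A_{ii}$, and put $\theta=\langle A,X^*\rangle/A_{ii}\in[0,1]$. Apply (12) with $X=\mathbf e_i\mathbf e_i^T$, multiply by $\theta$, and add $(1-\theta)\lambda|Y|_1$. This gives

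$$c_{\theta S(i,i)}(Y)=(1\pm\epsilon)\big(\langle A,X^*\rangle\langle B,Y\rangle+\lambda|Y|_1\big).$$

By (12) with $X=X^*$, the function $c_{T^*}$ satisfies the same estimate.

Finally, some listed power $(1-\epsilon)^j$ either lies in $[(1-\epsilon)\theta,\theta]$ or is within $\epsilon\lambda$ of $\theta$. Replacing $\theta$ by this power changes $c_{\theta S(i,i)}$ by one more factor $1\pm\epsilon$. Thus (11) applies with $\alpha=6\epsilon$. □

When $1/\lambda$ is polylogarithmic in $pq$, part 1 is a quasi-polynomial approximation scheme. When $\lambda=(pq)^{-o(1)}$, it uses $\exp((pq)^{o(1)})$ sweeps. So the polynomial decay of $\lambda$ in Theorem 1 cannot be dropped unless NP has subexponential algorithms. Part 2 uses polynomially many sweeps, and it covers the separable covariance of Proposition 1.

## 8. CONCLUSION

The best error achievable in polynomial time for the sparse Kronecker likelihood is $pq\log\min\{1/\lambda,\sqrt{pq}\}$ to leading order in every polynomial regime, unless P = NP. For $\lambda\ge(pq)^{-1/2}$, no efficient method improves to leading order on the worst-case guarantee of a scaled identity matrix. For smaller $\lambda$, descent on a geodesically convex majorant is optimal. These lower bounds concern fitting the model to data that need not follow it. When the covariance is separable and the sample size meets the bound of Theorem 3, explicit restarts find a nearly global minimum.
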